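# Communication lower bounds for distributed optimization with local domains on signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many bits $N$ agents on an undirected signed network must exchange when each local function involves only some of the $n$ components of the variable. Let $T$ be the total size of the minimum Steiner trees joining the users of each component, and let $k$ be the number of distinct user sets. For separable quadratic functions and accuracy $\varepsilon\le(16N)^{-2}$, these trees give an algorithm with $O(T\log(1/\varepsilon))$ bits. We prove that no algorithm with a fixed communication schedule beats this bound by more than a factor $O(\min\{\log 2n,\ \sqrt k\log^2 2k\})$. The factor does not depend on the network, and its order in $n$ is optimal. The same proofs bound the network coding gap for $k$ multicast sessions in an undirected graph, for which the best previous bound in terms of $k$ was $O(k)$. The worst-case gap is $\Theta(\log k)$ for equal or polynomially related rates, and $O(\sqrt k\log^2 k)$ for arbitrary rates.

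**Key Words:** distributed optimization, local domains, signed network, communication complexity, Steiner tree, network coding.

## 1 Introduction

In many multi-agent problems an agent needs only a few components of the decision variable. Several algorithms use this structure to save communication [1–4]. Ren et al. [1] gave a primal-dual method for structurally balanced signed networks in which the users of each component induce a connected subgraph. Without this connectivity, other agents must act as relays. Mota et al. [2] and Bianchi and Grammatico [3] then assign a Steiner tree to each component.

It is natural to ask whether one tree per component is the right design. The authors of [2] noted that no communication lower bound was available for their problem. The lower bounds in [5–7] concern two agents, selected worst-case networks, or coordinator and blackboard models. The difficulty on a general network is that a relay may send signed combinations of different components, so that one transmission serves many trees.

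Such coding does help. Braverman and He [8] showed that $k$ multicast sessions of equal rate can gain a factor $\Omega(\log k)$ over Steiner trees, and that the gain on $N$ nodes is $O(\log N)$. In terms of $k$ alone they had only the trivial bound $O(k)$, and they posed the exponential gap between $\log k$ and $k$ as an open problem. For sessions with two terminals, coding also helps [9], and the worst-case gain is $\Theta(\log k)$ [10], with the upper bound coming from [11, 12]. For larger terminal sets, the flow-cut bounds of [13, 14] grow with the number of terminals.

This paper makes three contributions. First, we prove that the flow-cut gap for $n$ unit Steiner demands is $O(\log 2n)$, whatever the sizes of the terminal sets (Theorem 1). This settles the problem of [8] for equal or polynomially related rates. Second, we bound the coding gain for arbitrary rates by $O(\sqrt k\log^2 2k)$ (Theorem 2). Cut conditions alone cannot give any bound sublinear in $k$. We do not know whether the exponent $1/2$ is optimal. Third, for every network and every choice of local domains, we determine the high-accuracy bit complexity of separable quadratic problems up to these factors (Theorem 3). All algorithms considered have a fixed communication schedule, but they may be nonlinear, interactive and randomized.

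The first proof uses the random partitions of [15] and the telescoping over scales of [16]. Its new feature is that growth is measured by the number of nearby components instead of nearby nodes. The second proof combines the moats of [17] with an entropy potential on nested random grids. Entropy arguments that go beyond cuts in undirected networks appear in [18], and [19] separates the cut bound from the capacity for two-terminal sessions.

Section 2 describes the model. Section 3 gives two algorithms, and Section 4 proves the lower bounds. Section 5 shows the limits of cut conditions, and Section 6 concludes.

**Notations:** $\log$ has base two, $H_j=1+\dots+1/j$, and $a_+=\max\{a,0\}$. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

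Let $G(V,E)$ be a connected undirected graph with $N$ nodes and hop distance $d$. For a node or node set $U$, put $B(U,r)=\{x:d(x,U)\le r\}$. A set $A$ *splits* $U$ if it contains some but not all nodes of $U$. The edges with exactly one end in $A$ form $\partial A$. For edge weights $c_e\ge0$, put

$$|c|=\sum_e c_e,\qquad c(\partial A)=\sum_{e\in\partial A}c_e,\qquad \operatorname{vol}(A)=\sum_{x\in A}\sum_{e\ni x}c_e .$$

Let $\tau(U)$ be the least number of edges in a tree containing $U$. The *$j$-clusters* of $U$ are its classes under chains of points of $U$ with steps of length at most $j$. Their number is $\kappa(U,j)$.

**Lemma 1.** $\tau(U)\le\sum_{j\ge0}(\kappa(U,j)-1)$.

*Proof.* By Kruskal's algorithm, the sum is the length of a minimum spanning tree of the metric space $(U,d)$. □

A *protocol* is a finite sequence of transmissions between neighbors. The sender, receiver and bit length of each transmission are fixed in advance. Its content is any function of the sender's data, the sender's earlier receptions and a shared random seed. The *load* $c_e$ is the number of bits sent over $e$ in both directions. All entropies below are conditional on the seed.

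A *session* $p$ consists of a terminal set $V_p$ with $|V_p|\ge2$, an owner $o_p\in V_p$, and a finite-valued message $M_p$ held by $o_p$. The messages and the seed are independent, and the nodes have no other data. Let $K_v$ consist of the messages owned by $v$ and everything $v$ receives. A protocol *delivers rates* $R_p>0$ if

$$I(K_v;M_p)\ge R_p\qquad\text{for all }p\text{ and all }v\in V_p\setminus\{o_p\}.$$

**Lemma 2.** *Let a protocol deliver rates $R_p$, and let $Y_A$ list all transmissions received by nodes of $A$. Let $J$ be a set of sessions, each with a terminal in $A$ and its owner outside $A$. Let $Z$ be a collection of messages of sessions outside $J$ that includes all messages owned in $A$. Then*

$$H(Y_A\mid Z)-H(Y_A\mid Z,M_J)\ge\sum_{p\in J}R_p. \tag{1}$$

*Consequently,*

$$c(\partial A)\ge\sum_{p:\,A\text{ splits }V_p}R_p\qquad\text{for all }A\subseteq V. \tag{2}$$

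*Proof.* By independence, the left side of (1) equals $I(Y_A,Z;M_J)$ and is at least $\sum_{p\in J}I(Y_A,Z;M_p)$. The pair $(Y_A,Z)$ determines $K_v$ for every $v\in A$, so (1) follows. Given $Z$, the bits entering $A$ from outside determine $Y_A$. Applying (1) to $A$ and to its complement gives (2). □

### 2.2 Problem Formulation

As in [1], the agents solve

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x_{S_i})\qquad\text{subject to }x_{S_i}\in\Omega_i,\ i\in V, \tag{3}$$

where $f_i$ and $\Omega_i$ are private to agent $i$. The network and the possibly empty domains $S_i\subseteq\{1,\dots,n\}$ are known to all. The users of component $p$ form $V_p=\{i:p\in S_i\}$. We assume $|V_p|\ge2$, but $V_p$ need not induce a connected subgraph. Components with the same user set form a *block*. Let $k$ be the number of blocks, and put

$$T=\sum_{p=1}^n\tau(V_p).$$

Each edge has a sign that is known to its ends. A receiver can undo this sign, so protocols cover balanced and unbalanced signed networks alike.

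The lower bounds already hold for the instances

$$f_i(x_{S_i})=\tfrac12\|x_{S_i}-u^i\|^2,\qquad u^i\in[0,1]^{S_i},\qquad \Omega_i=\mathbb R^{S_i}. \tag{4}$$

Their solution is $x_p^*=|V_p|^{-1}\sum_{i\in V_p}u_p^i$. A protocol has *accuracy* $\varepsilon$ if, for every instance (4), every $i$ and every $p\in S_i$, the estimate of agent $i$ is within $\varepsilon$ of $x_p^*$ or $-x_p^*$ with probability at least $3/4$. Allowing both signs covers the bipartite consensus of [1]. Let $\operatorname{Comm}(\varepsilon)$ be the least total load of such a protocol.

**Assumption 1.** $0<\varepsilon\le(16N)^{-2}$.

## 3 Algorithm Design

Put $b=\lceil\log(1/\varepsilon)\rceil$ and $\hat u_p^i=\lfloor2^bu_p^i\rfloor$. It suffices for the users of $p$ to learn $\sigma_p=\sum_{i\in V_p}\hat u_p^i$ and output $\sigma_p/(2^b|V_p|)$. Under Assumption 1, an integer of absolute value at most $N2^b$ fits in $2\log(1/\varepsilon)$ bits.

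**Algorithm 1** (one tree per component)

1. For each $p$, choose a rooted minimum Steiner tree for $V_p$.
2. Add the numbers $\hat u_p^i$ along the tree toward the root.
3. Send $\sigma_p$ back along the tree.

Each tree edge carries two integers. Hence

$$\operatorname{Comm}(\varepsilon)\le4T\log(1/\varepsilon). \tag{5}$$

Signed combinations can do better. The following network is a variant of the Hadamard construction of [8], used here over the integers. Let $n=2^h$ with $h\ge6$.

- For every $y\in\{0,1\}^n$, take a complete binary tree of depth $h$ whose leaves are labelled by a permutation of $1,\dots,n$.
- Join every root to a common hub by a path of length $h$.
- Whenever $y'=y+e_p$, where $e_p$ is the $p$th unit vector, add a *$p$-junction* adjacent to the leaves labelled $p$ in trees $y$ and $y'$.

The set $V_p$ consists of the hub and the $p$-junctions.

**Algorithm 2** (signed relaying)

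1. Each $p$-junction $i$ sends $\hat u_p^i$ into tree $y'$ and $-\hat u_p^i$ into tree $y$.
2. Each tree $y$ adds its inputs and sends the sum $g_y$ to the hub. The hub adds its own vector to $\sum_yg_y\,y$ and obtains $\sigma=(\sigma_p)$.
3. The hub sends $\langle y,\sigma\rangle$ down each tree $y$. Each $p$-junction computes $\langle y',\sigma\rangle-\langle y,\sigma\rangle=\sigma_p$.

**Lemma 3.** *Under Assumption 1, a suitable labelling of this network gives $\operatorname{Comm}(\varepsilon)\le64\,T\log(1/\varepsilon)/\lfloor h/4\rfloor$.*

*Proof.* There are at most $4n2^n$ edges, and each carries two integers of absolute value at most $N2^b$. So Algorithm 2 sends at most $16n2^n\log(1/\varepsilon)$ bits.

Choose the permutations independently and uniformly, and put $r=\lfloor h/4\rfloor$. The ball of radius $2r$ around a $p$-junction contains no root, so it has fewer than $2\sqrt n$ nodes. Explore it by breadth-first search, revealing labels as they are met. To reach a second $p$-junction, the search must first reach a new leaf from its parent and find the label $p$ there. Each such leaf has this label with conditional probability at most $1/(n-2\sqrt n)$. The ball therefore contains a second $p$-junction with probability at most $1/2$.

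Hence, for some labelling, at least $n2^{n-2}$ junctions are more than $2r$ away from all other junctions with their label. A Steiner tree for $V_p$ has at least $r$ edges in the radius-$r$ ball around each such $p$-junction, and these balls are disjoint. Thus $T\ge rn2^{n-2}$. □

## 4 Communication Analysis

In Sections 4.1 and 4.2 we subdivide every edge into 129 edges with the same load, and let the new nodes forward transmissions. This multiplies $|c|$ and every $\tau(V_p)$ by 129. It preserves the cut conditions and the delivered rates. We may therefore assume that distinct terminals are more than 128 apart.

### 4.1 Dependence on the Dimension

**Theorem 1.** *Let $V_1,\dots,V_n$ be nonempty node sets, not necessarily distinct, and let $D(A)$ be the number of them that $A$ splits. If $c(\partial A)\ge D(A)$ for all $A$, then*

$$\sum_{p=1}^n\tau(V_p)\le C\log(2n)\,|c|.$$

*Proof.* Put $J(x,r)=\{p:d(x,V_p)\le r\}$ and $\mu(x,r)=|J(x,r)|$. Let $t$ range over $1,2,4,\dots$. An *item* at scale $t$ is a pair $(p,Q)$, where $Q\ne V_p$ is a $128t$-cluster of $V_p$. Fix a representative $z\in Q$ for each item. If $a(t)$ is the number of items at scale $t$, then Lemma 1 gives

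$$\sum_p\tau(V_p)\le256\sum_t t\,a(t). \tag{6}$$

Call an item

- *flat* if $\mu(z,128t)\le2\mu(z,16t)$;
- *heavy* if it is not flat and $\operatorname{vol}(B(z,10t))>t\,\mu(z,20t)$;
- *light* otherwise.

Their numbers are $a_f(t)$, $a_h(t)$ and $a_l(t)$.

*Step 1: flat items.* Order $\{1,\dots,n\}$ uniformly at random. For an integer $r\ge1$, label each node $x$ by the first element of $J(x,r)$, or by $0$ if there is none. The *cells* at radius $r$ are the connected components of the label classes.

For an edge $xy$, put $u_r=|J(x,r)\cup J(y,r)|$. The intersection of these two sets contains their union at radius $r-1$. So the labels of $x$ and $y$ differ with probability at most $(u_r-u_{r-1})/u_r$, where $0/0=0$. These bounds sum to at most $H_n$. By the cut condition,

$$\sum_{r\ge1}\mathbb E\sum_{\text{cells }A}D(A)\le2H_n|c|. \tag{7}$$

Fix $t$, an integer $r\in[32t,64t)$ and a flat item $(p,Q)$ at scale $t$. Say that $q\in J(z,r/2)$ *wins* if it comes first in $J(z,3r/2)$. By flatness, each such $q$ wins with probability at least $1/(2\mu(z,r/2))$. When $q$ wins, the whole ball $B(z,r/2)$ lies in one cell $A$, whose label is $q$.

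Divide $J(z,r/2)$ into the set $J_1$ of those $q$ with $V_q\subseteq B(Q,r)$, and the rest $J_2$. We assign pairs to the item by two rules.

(i) Suppose $p$ wins. The cell $A$ is a connected subset of $B(V_p,r)$ and $2r+1\le128t$, so $A\subseteq B(Q,r)$. Thus $A$ splits $V_q$ for every $q\in J_2$. Assign all these pairs $(A,q)$.

(ii) Suppose some $q\in J_1$ wins. Then $A\subseteq B(V_q,r)\subseteq B(Q,2r)$. Thus $A$ contains $z$ and misses $V_p\setminus Q$, so it splits $V_p$. Assign the pair $(A,p)$.

In expectation the item receives at least $(|J_2|+|J_1|)/(2\mu(z,r/2))=1/2$ pairs. Under either rule the pair determines $p$, and $Q$ is the only cluster of $V_p$ that meets $A$. Hence each pair is assigned at most twice, and $\mathbb E\sum_AD(A)\ge a_f(t)/4$ at radius $r$. The intervals $[32t,64t)$ are disjoint, so (7) gives

$$\sum_t t\,a_f(t)\le H_n|c|/4. \tag{8}$$

*Step 2: heavy items.* Define

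$$g_t(x)=\ln\frac{1+\mu(x,256t)}{1+\mu(x,t)},\qquad \Gamma_t=\sum_x\operatorname{vol}(\{x\})\,g_t(x).$$

Since $\mu\le n$, telescoping gives

$$\sum_t\Gamma_t\le16\ln(n+1)\,|c|. \tag{9}$$

Let $z$ represent an item that is not flat, and let $x\in B(z,10t)$. Then $\mu(x,t)\le\mu(z,16t)$ and $\mu(x,256t)\ge\mu(z,128t)\ge2\mu(z,16t)+1$. Therefore

$$g_t(x)\ge\ln2. \tag{10}$$

Choose a maximal set of heavy representatives that are pairwise more than $20t$ apart. Every heavy representative lies in $B(z,20t)$ for some chosen $z$. The items represented in this ball have distinct indices $p$, so there are at most $\mu(z,20t)<\operatorname{vol}(B(z,10t))/t$ of them. The chosen balls $B(z,10t)$ are disjoint. By (10),

$$t\,a_h(t)\le\Gamma_t/\ln2. \tag{11}$$

*Step 3: light items.* Fix $t$. Let $\nu$ be the measure $\operatorname{vol}/t$, plus a unit mass at one node of each $V_q$ whose diameter is at most $4t$. Every node $x$ satisfies

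$$\nu(B(x,2t))\ge\mu(x,t). \tag{12}$$

To see this, take $q\in J(x,t)$. If $V_q\subseteq B(x,2t)$, it contributes a unit mass. Otherwise $V_q$ is split by each of the $t$ balls $B(x,r)$ with $t\le r<2t$. These balls have disjoint boundaries, so the cut condition bounds the number of such $q$ by $\operatorname{vol}(B(x,2t))/t$. This proves (12). In the other direction, a light representative $z$ satisfies

$$\nu(B(z,10t))\le2\mu(z,20t). \tag{13}$$

Give each node $v$ an independent exponential clock of rate $\nu(\{v\})$. For an integer $r\in(2t,3t]$, label $x$ by the node of $B(x,r)$ whose clock rings first, provided it rings by time 1. Otherwise leave $x$ unlabelled.

Label classes have diameter at most $6t$. By (12), each light representative is labelled with probability at least $1-1/e>1/2$. Its class then splits its set $V_p$, and the items represented in one class have distinct indices $p$. Hence

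$$a_l(t)/2\le\mathbb E\sum_A c(\partial A), \tag{14}$$

where $A$ ranges over the classes containing a light representative.

An edge $xy$ counted in (14), with $x\in A$, has $x$ within $6t$ of a light representative $z$. For any edge with this property, put $u_r=\nu(B(x,r)\cup B(y,r))$. Its ends are separated only if the first clock in this union rings by time 1 and lies outside the intersection. The probability of this event is at most

$$\frac{u_r-u_{r-1}}{u_r}\,(1-e^{-u_r})\le2\,\frac{u_r-u_{r-1}}{1+u_r}\le2\ln\frac{1+u_r}{1+u_{r-1}}.$$

By (12) and (13), $u_{2t}\ge\mu(x,t)$ and $u_{3t}\le2\mu(z,20t)\le2\mu(x,256t)$. The sum of these probabilities over $r$ is therefore at most $2(\ln2+g_t(x))$, which is at most $4g_t(x)$ by (10). Summing (14) over $r$ yields

$$t\,a_l(t)\le8\Gamma_t. \tag{15}$$

The theorem follows from (6), (8), (9), (11) and (15). □

For unequal rates, let $R_{\min}$ be the smallest rate. Repeat each $V_p$ exactly $\lfloor R_p/R_{\min}\rfloor$ times and divide $c$ by $R_{\min}$. Theorem 1 then shows that (2) implies

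$$\sum_pR_p\tau(V_p)\le C\log\Big(2\sum_pR_p/R_{\min}\Big)\,|c|. \tag{16}$$

### 4.2 Dependence on the Number of Blocks

Fix a protocol with loads $c$ that delivers arbitrary rates $R_1,\dots,R_k$. A *packing* for session $p$ is a family of disjoint balls $B(v,r)$ with $v\in V_p$ and integer $r\ge1$, none of which contains $o_p$. Let $P_p$ be the largest sum of radii in a packing. We first bound the packings and then compare them with the trees.

**Lemma 4.** $\sum_pR_pP_p\le C\sqrt k\log(2k)\,|c|$.

*Proof. Step 1: a map to low dimension.* Take an optimal packing for each $p$, and call its members $p$-balls. Discard every $p$-ball with $\operatorname{vol}(B(v,r))>kR_pr$. The discarded balls contribute at most $\sum_p\operatorname{vol}(V)/k=2|c|$ to the sum.

For each remaining ball, averaging gives an integer $\rho\in[r/2,r]$ with

$$c(\partial B(v,\rho))\le2kR_p.$$

The *side* of the ball is the power of two in $(r/4,r/2]$, which is at least $1/2$. Let $\Sigma$ be the sum of $R_p$ times the side over the remaining balls. Then $\sum_pR_pP_p\le2|c|+4\Sigma$.

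Let $\varphi_p(x)$ be the maximum of $(r-d(x,v))_+$ over the remaining $p$-balls, or zero if there are none. This function is 1-Lipschitz. Let $m=O(\log2k)$ be the least integer with $(3/4)^m\le1/(4k)$. Put

$$\Phi(x)=\Xi\,(\varphi_1(x),\dots,\varphi_k(x))^{\mathsf T},$$

where $\Xi$ is an $m\times k$ matrix of independent standard Gaussians. For an edge $e=xy$, the length $\ell_e=\|\Phi(x)-\Phi(y)\|_1$ has mean at most $m\sqrt k$.

For a $p$-ball with center $v$ and side $s$, call an edge of $\partial B(v,\rho)$ a *leak* if its inner end $x$ satisfies $\|\Phi(x)-\Phi(v)\|_\infty<s$. We have $\varphi_p(v)-\varphi_p(x)=\rho\ge s$. So the coordinates of $\Phi(x)-\Phi(v)$ are independent Gaussians with standard deviation at least $s$, and the edge is a leak with probability at most $(3/4)^m$.

Let $\lambda_e$ be the largest side of a ball for which $e$ is a leak, or zero if there is none. Then

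$$\mathbb E\sum_ec_e(\ell_e+\lambda_e)\le m\sqrt k\,|c|+\Sigma/2. \tag{17}$$

It remains to prove, for every value of $\Xi$, that

$$\Sigma\le\sum_ec_e(\ell_e+\lambda_e). \tag{18}$$

Indeed, (17) and (18) give $\Sigma\le2m\sqrt k\,|c|$.

*Step 2: nested cells.* Fix $\Xi$. Take a uniformly shifted axis-parallel grid of side $1/2$ in $\mathbb R^m$. To pass from side $s$ to side $2s$, keep every second hyperplane in each direction, choosing the parity by a fair coin. For $e=xy$, put

$$\omega_s(e)=\lambda_e+s\cdot\#\{\text{hyperplanes of grid }s\text{ separating }\Phi(x)\text{ from }\Phi(y)\}.$$

Each hyperplane survives a step with probability $1/2$. Thus $\omega_{1/2}(e),\omega_1(e),\omega_2(e),\dots$ is a martingale with mean $\ell_e+\lambda_e$.

At level $s$, delete the edges that are separated by a hyperplane of grid $s$ or have $\lambda_e\ge s$. Call the remaining connected components *cells*. They have three properties.

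(a) Every cell of level $s$ lies in a cell of level $2s$.

(b) An edge between different cells of level $s$ has $\omega_s(e)\ge s$.

(c) For a ball of side $s$, the level-$s$ cell of its center $v$ lies inside the ball.

The first two are immediate. For (c), all nodes of the cell are mapped into one grid cube. Any edge leaving $B(v,\rho)$ from such a node is a leak, so it has been deleted.

*Step 3: the entropy potential.* For a cell $A$ of level $s$, let $Z_A^-$ consist of the messages owned in $A$, together with every $M_p$ such that $A$ contains the center of a $p$-ball of side less than $s$. Define $Z_A^+$ in the same way with sides at most $s$. For a transmission $X$ received in $A$, put

$$\eta_s^\pm(X)=H(X\mid Z_A^\pm,\ \text{all earlier transmissions received in }A).$$

These numbers depend only on the grids up to level $s$. Conditioning reduces entropy, so (a) gives

$$\eta_s^-(X)\ge\eta_s^+(X)\ge\eta_{2s}^-(X). \tag{19}$$

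Moreover, $\eta_s^\pm(X)=0$ if the sender of $X$ also lies in $A$. Let $e_X$ be the edge carrying $X$, and define

$$\Psi_s^\pm=\sum_X\omega_s(e_X)\,\eta_s^\pm(X).$$

Suppose a $p$-ball of side exactly $s$ has its center in $A$. By (c), $A$ contains neither $o_p$ nor the center of another $p$-ball. Thus $M_p$ belongs to $Z_A^+$ and not to $Z_A^-$. Let $J_A$ be the set of these sessions. The chain rule and (1) give

$$\sum_{X\text{ received in }A}\big(\eta_s^-(X)-\eta_s^+(X)\big)=H(Y_A\mid Z_A^-)-H(Y_A\mid Z_A^+)\ge\sum_{p\in J_A}R_p.$$

Each term on the left is nonnegative. By (b), each nonzero term has weight $\omega_s(e_X)\ge s$. Summing over cells and levels, we obtain

$$\sum_s(\Psi_s^--\Psi_s^+)\ge\Sigma.$$

The martingale property and (19) give $\mathbb E\Psi_{2s}^-\le\mathbb E\Psi_s^+$. Hence $\Sigma\le\mathbb E\Psi_{1/2}^-$. Finally, $\eta_{1/2}^-(X)$ is at most the bit length of $X$, which proves (18). □

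Call a set of sessions a *chain* if any two of their rates differ by a factor greater than $k$.

**Lemma 5.** *Every chain $\mathcal C$ satisfies*

$$\sum_{p\in\mathcal C}R_p\tau(V_p)\le9|c|+C\log(2k)\sum_{p\in\mathcal C}R_pP_p.$$

*Proof.* Number the sessions of the chain $1,\dots,h$ in increasing order of rate. Let $F_p$ be the minimum of $|c'|$ over all $c'\ge0$ such that

$$c'(\partial A)\ge R_q\qquad\text{whenever }p\le q\le h\text{ and }A\text{ splits }V_q.$$

By (2), $|c|\ge F_1\ge\dots\ge F_{h+1}=0$. Fix $p$ and a minimizer $c'$ for $F_p$.

A *moat* of integer radius $r\ge0$ is a connected component of $B(V_p,r)$ that does not contain $o_p$. There are $\kappa(V_p,2r+1)-1$ moats of radius $r$. By Lemma 1, $\tau(V_p)$ is at most three times the total number of moats.

Any two moats are nested or disjoint. A boundary edge of a radius-$r$ moat joins distances $r$ and $r+1$ from $V_p$, so distinct moats have disjoint boundaries. The *width* of a moat $U$ is $c'(\partial U)/R_p$, which is at least 1.

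The radius-one balls around $V_p\setminus\{o_p\}$ form a packing, so $|V_p|-1\le P_p$. It follows that disjoint balls centered in $V_p$, avoiding $o_p$ and having integer radii $r\ge0$, satisfy

$$\sum(r+1)\le2P_p. \tag{20}$$

We count the moats in three groups.

*Moats of width greater than $k$.* Their boundaries are disjoint, so there are at most $F_p/(kR_p)$ of them.

*Moats containing an owner $o_q$ with $q>p$.* There are at most $k$ of these at each radius. Let $r_j$ be the largest radius at which there are at least $j$ moats, when such a radius exists. Placing one ball in each of $j$ such moats gives $j(r_j+1)\le2P_p$ by (20). So this group has at most $\sum_{j\le k}(r_j+1)\le2H_kP_p$ members.

*The remaining moats.* Such a moat contains no terminal of a session $q>p$. Otherwise it would split $V_q$ with a boundary of weight at most $kR_p<R_q$.

Fix a power of two $w\in[1,k]$, and consider the remaining moats with width in $[w,2w)$. The maximal members of this family are disjoint. For a maximal member $U$, let $\beta(U)$ count the members contained in $U$, including $U$. Let $L(U)$ be its diameter in $G$. The edges inside $U$ have total weight at least $wR_p(\beta(U)-1)$.

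Modify $c'$ at every maximal $U$ with $\beta(U)>1+2L(U)$, in two stages. First set all weights inside these sets to zero. Then choose a center in each such $U$. For every $e\in\partial U$, add weight $c'_e$ along a shortest path from the inner end of $e$ to the center. These paths cost at most $2wR_pL(U)$ for each $U$.

The new weights are feasible for $F_{p+1}$. To check this, let $A$ split $V_q$ with $q>p$. Form $A'$ by moving each modified $U$ entirely to the side of its center. No terminal of $q$ moves, so $c'(\partial A')\ge R_q$. An edge $e\in\partial A'$ does not lie inside a modified set, so it keeps its old weight. Either $e\in\partial A$, or an end of $e$ has moved, in which case the path added for that end crosses $\partial A$. Thus $\partial A$ has new weight at least $c'(\partial A')$.

By the minimality of $F_{p+1}$,

$$wR_p\sum_{U\text{ maximal}}\big(\beta(U)-1-2L(U)\big)_+\le F_p-F_{p+1}. \tag{21}$$

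Next we bound the diameters. Let a maximal $U$ have radius $r$. Choose a maximal set of points of $U\cap V_p$ that are pairwise more than $2r$ apart, and let $j$ be its size. The radius-$r$ balls around these points are disjoint and lie in $U$. Every node of $U$ is within $3r$ of a chosen point. Since $U\cap V_p$ is a $(2r+1)$-cluster, the chosen points are linked by steps of length at most $6r+1$. Hence $L(U)\le(j-1)(6r+1)+6r$, and $1+2L(U)\le12j(r+1)$. By (20),

$$\sum_{U\text{ maximal}}(1+2L(U))\le24P_p.$$

Together with (21), this shows that the family has at most $24P_p+(F_p-F_{p+1})/(wR_p)$ members.

Summing over $w$ and adding the first two groups gives

$$\tfrac13R_p\tau(V_p)\le\frac{F_p}{k}+2(F_p-F_{p+1})+\big(2H_k+24\log2k\big)R_pP_p.$$

Now sum over $p$, using $h\le k$ and $F_p\le|c|$. □

**Theorem 2.** *If a protocol with loads $c$ delivers rates $R_1,\dots,R_k$, then*

$$\sum_{p=1}^kR_p\tau(V_p)\le C\sqrt k\log^2(2k)\,|c|.$$

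*Proof.* Put session $p$ in class $j\in\mathbb Z$ if $(2k)^j\le R_p<(2k)^{j+1}$. By (2) and (16), each class contributes at most $C\log(2k)|c|$. At most $\sqrt k$ classes have more than $\sqrt k$ members, so together these contribute at most $C\sqrt k\log(2k)|c|$.

The other sessions can be divided into at most $2\sqrt k$ chains. Each chain takes at most one session from every class of a fixed parity. By Lemma 5, these sessions contribute at most

$$18\sqrt k\,|c|+C\log(2k)\sum_pR_pP_p.$$

Lemma 4 completes the proof. □

### 4.3 Consequences

**Theorem 3.** *Let Assumption 1 hold. For every connected undirected signed network, and every choice of local domains with $n$ components in $k$ blocks,*

$$\frac{T\log(1/\varepsilon)}{C\min\{\log2n,\ \sqrt k\log^22k\}}\le\operatorname{Comm}(\varepsilon)\le4T\log(1/\varepsilon).$$

*The term $\log 2n$ cannot be replaced by any function that is $o(\log n)$.*

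*Proof.* The upper bound is (5). The last statement follows from Lemma 3.

For the lower bound, take any protocol of accuracy $\varepsilon$. Choose an owner among the users of each block, and put $b'=\lceil\frac12\log(1/\varepsilon)\rceil\ge4$. For each component $p$, draw $M_p$ independently and uniformly from $\{0,\dots,2^{b'}-1\}$. Give the owner the target $M_p/2^{b'}$, and give all other users the target zero.

The possible values of $x_p^*$ are nonnegative and at least $1/(N2^{b'})\ge8\varepsilon$ apart. The absolute value of any user's estimate therefore identifies $M_p$ with probability at least $3/4$. By Fano's inequality, the protocol delivers rate $3b'/4-1\ge b'/2$ for each component. Theorem 1 and (2) give $b'T\le C\log(2n)|c|$.

Now treat each block as one session. By independence, a block with $j$ components is delivered at rate $jb'/2$. Theorem 2 gives $b'T\le C\sqrt k\log^2(2k)|c|$. □

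**Corollary 1.** *Suppose a protocol on an undirected graph delivers rates $R_1,\dots,R_k$ with loads $c$. Then some fractional packing of Steiner trees, with load at most $c_e$ on each edge $e$, achieves the rates $R_p/\gamma$, where*

$$\gamma=C\min\Big\{\log\Big(2\sum_pR_p/R_{\min}\Big),\ \sqrt k\log^22k\Big\}.$$

*Proof.* Let $\tau_\ell$ be the minimum Steiner length under edge lengths $\ell$. By linear programming duality, the packing exists if

$$\sum_pR_p\tau_\ell(V_p)\le\gamma\sum_ec_e\ell_e\qquad\text{for all }\ell\ge0.$$

For positive integer lengths, subdivide each edge $e$ into $\ell_e$ edges and apply (16) and Theorem 2. Scaling and continuity give all other lengths. □

If the ratio of any two rates is bounded by a fixed power of $k$, then $\gamma=O(\log k)$. This matches the equal-rate lower bound of [8, Theorem 1.1].

## 5 An Example

We show that the cut condition (2) alone cannot yield Theorem 2. We use the diamond graphs, known from the online Steiner tree problem [20]. Let $G_0$ be a single edge. Obtain $G_j$ from $G_{j-1}$ by replacing each edge with two parallel paths of length two. On the network $G_k$, let block $j\in\{1,\dots,k\}$ have $2^{k-j}$ components, whose users are the nodes of $G_j$. Then $n=2^k-1$.

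Suppose $A$ splits some block, and let $j$ be the first such block. Then $A$ separates the ends of an edge of $G_j$. In $G_k$ these ends are joined by $2^{k-j}$ edge-disjoint paths. Also, $A$ splits fewer than $2\cdot2^{k-j}$ components. So the constant weight $c_e=2$ satisfies the cut condition of Theorem 1, with $|c|=2\cdot4^k$.

Block $j$ has at least $2\cdot4^{j-1}$ users, pairwise at least $2^{k-j}$ apart. A walk around its Steiner tree visits them all and uses each edge twice, so the tree has at least $4^{j-1}2^{k-j}$ edges. Therefore

$$T\ge k4^{k-1}=k|c|/8.$$

Cut conditions thus lose a factor linear in $k$, even on series-parallel graphs. The example also shows that Theorem 1 is tight on this class.

## 6 Conclusion

Steiner trees are nearly optimal for separable quadratic problems with local domains. At high accuracy, no protocol with a fixed schedule saves more than a factor $O(\min\{\log2n,\sqrt k\log^22k\})$ on any network, and signed relaying saves a factor of order $\log n$ on some networks. The proofs determine the order of the undirected multicast coding gap for polynomially related rates and give a sublinear bound for arbitrary rates. We have not determined the exact order in $k$ for arbitrary rates, or the additional communication needed by ill-conditioned instances of (3).
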